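# The Limits of Multi-fidelity Bayesian Optimisation: A Sharp Power Law in the Information Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-fidelity methods query cheap approximations in order to save evaluations of an expensive function. Existing guarantees describe what particular algorithms save. We determine the most that can be saved, in the Gaussian process model of Kandasamy, Dasarathy, Schneider and Póczos. Suppose that the approximations leave a fraction $\xi^2$ of the prior variance unexplained, and that optimising without them takes $N$ evaluations. Then, even if the approximations are free and noiseless, every method needs $N^{\xi^2-o(1)}$ expensive evaluations. This holds for every domain kernel and every fidelity kernel. The two target accuracies differ by a metric entropy factor, and $N$ must dominate a quasi-polynomial in that entropy and the inverse accuracy. The exponent is attained by the usual stationary kernels, for which we also find the exact exponent of the optimal cost over an arbitrary fidelity space. The proof rests on a hypercontractive inequality for matrix-valued functions.

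## 1 Introduction

Bayesian optimisation is used when each evaluation of an objective $f$ is costly, as in training a large model or running a fine simulation. Usually one can also evaluate something cheaper that resembles $f$. *Multi-fidelity* methods use such approximations to rule out poor candidates, and keep the expensive evaluations for the rest.

Kandasamy et al. (2017) modelled $f$ as one slice of a Gaussian process (GP) on the product of a fidelity space and a domain. They measured an approximation by its *information gap* $\xi$, where $\xi^2$ is the fraction of the variance of $f$ that it fails to explain. Their algorithm, BOCA, has a regret bound that improves on that of GP-UCB when $\xi$ is small. This is a comparison of two upper bounds. It leaves open how much the approximations are worth to the best possible method.

Consider tuning a model for which short training runs are free and explain half of the variance of full runs. If there are $N$ independent configurations, a shortlist of about $\sqrt N$ will contain the best one. Real landscapes are correlated, however, and good methods are adaptive. One might hope that on a suitable landscape, a complete map of approximate values turns an exponentially long search into a short guided climb. We prove that this cannot happen. If the optimum is to be located accurately, no landscape benefits more than the independent one. Our **main contributions** are:

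1. A lower bound $Q\ge N^{\xi^2-o(1)}$ relating the optimal numbers of expensive evaluations with and without approximations. It holds for each prior separately, and not only in the worst case over priors.
2. A matching upper bound for squared exponential (SE) and Matérn kernels of small bandwidth. It gives the exact exponent of the optimal capital, and a polynomial separation between continuous and finite fidelity spaces.
3. A hypercontractive inequality, with an asymptotically sharp exponent, for rank-one matrix-valued functions on Gaussian space that take finitely many values.

### Related Work

Upper bounds for multi-fidelity GP optimisation were given by Kandasamy et al. (2016a, 2017), Song et al. (2019) and Lu et al. (2026). Lower bounds are known in models where each approximation has a bounded bias. These cover finitely many arms (Kandasamy et al., 2016b; Poiani et al., 2024), locally smooth functions (Fiegel et al., 2020) and certified Lipschitz optimisation (de Montbrun and Gerchinovitz, 2023). For a single fidelity, Scarlett et al. (2017) give worst-case lower bounds for specific kernels, and Wüthrich et al. (2021) study large finite domains. To our knowledge, no earlier result compares the optimal single- and multi-fidelity complexities of an arbitrary GP prior.

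For independent candidates and one screening step, the exponent $\xi^2$ is an elementary tail calculation. Multi-stage screening goes back at least to Cochran (1951). We claim no novelty for either.

Our proof borrows several ideas. Lemma 8 is a Gaussian counterpart of the decision tree inequality of O'Donnell et al. (2005), which Blanc et al. (2021) used to compete with optimal query strategies. Scalar hypercontractivity is a standard tool for studying how a Gaussian maximiser responds to noise (Chatterjee, 2014). Lemma 9 is an infinitesimal form of the matrix log-Sobolev inequality of Li et al. (2020), who note that the usual connection with hypercontractivity breaks down for matrices. We restore it for functions with finite range, combining the moving exponent of Gross (1975) with the trace calculus of stochastic localisation (Eldan, 2013). The matrix inequality of Ben-Aroya et al. (2008) concerns norms of Fourier coefficients and is of a different kind.

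## 2 Preliminaries

### 2.1 Some Background Material

**Gaussian processes:** Suppose a GP with kernel $\kappa$ is observed at $t$ adaptively chosen points with noise variance $\eta^2\ge0$. The posterior is a GP with covariance
$$\kappa_t(x,x')=\kappa(x,x')-k^\top(K+\eta^2I)^{-1}k'. \tag{1}$$
Here $K$ is the kernel matrix of the queries, and $k,k'$ hold their covariances with $x,x'$. A pseudo-inverse is used if necessary. We need two consequences. First, $\kappa-\kappa_t$ is positive semidefinite of rank at most $t$. Second, multiplying both $\kappa$ and $\eta^2$ by a constant multiplies $\kappa_t$ by that constant. We write $\mu_t$ for the posterior mean.

**Thompson sampling:** On a finite set $G$, this method (Thompson, 1933) draws each query from the posterior law of the maximiser of $f$ on $G$. After $T$ queries it returns a maximiser of $\mu_T$ on $G$. Ties are always broken by a fixed ordering.

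### 2.2 Problem Set Up

The domain $\mathcal X$ and the fidelity space $\mathcal Z$ are compact metric spaces, possibly finite. Let $g$ be a centred GP with continuous paths and covariance
$$\mathbb E[g(z,x)g(z',x')]=\phi_{\mathcal Z}(z,z')\,\phi_{\mathcal X}(x,x'). \tag{2}$$
The objective is $f=g(z_\bullet,\cdot)$. We normalise so that $\phi_{\mathcal Z}(z_\bullet,z_\bullet)=1$ and $\phi_{\mathcal X}(x,x)\le1$. The kernels are otherwise arbitrary. In particular, they need not be radial and may be finite dimensional.

A query at $(z,x)$ costs $\lambda(z)>0$ and returns $g(z,x)$ plus independent $\mathcal N(0,\eta^2)$ noise. A *policy* makes a bounded number of adaptive, possibly randomised, queries and returns a point $\hat x$. Its *regret* is $\mathbb E[\max f-f(\hat x)]$.

**Information gap:** Let $\chi\sim\mathcal{GP}(0,\phi_{\mathcal Z})$. For a set of approximations $\mathcal A\subset\mathcal Z$, define
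$$\xi(\mathcal A)^2=\operatorname{Var}\big(\chi(z_\bullet)\mid\chi(z),\,z\in\mathcal A\big).$$
For a single fidelity of unit variance this is $1-\phi_{\mathcal Z}(z,z_\bullet)^2$, as in Kandasamy et al. (2017).

**Complexities:** Among policies with regret at most $\varepsilon$, let

- $N(\varepsilon)$ be the least number of queries needed if all are made at $z_\bullet$;
- $Q(\varepsilon,\mathcal A)$ be the least number needed outside $\mathcal A$, with those in $\mathcal A$ not counted;
- $\Lambda(\varepsilon)$ be the infimum of the capital, that is, of the total cost.

These budgets must hold almost surely.

**Metric entropy:** An *$\varepsilon$-net* is a finite set $G\subset\mathcal X$ with a measurable map $x\mapsto[x]\in G$ such that $\mathbb E\sup_x|f(x)-f([x])|\le\varepsilon$. For $\varepsilon\in(0,1]$, let $n$ be the size of a smallest $\varepsilon$-net and put
$$L=L(\varepsilon)=4\log(4n/\varepsilon).$$
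For a finite domain, $L\le4\log(4|\mathcal X|/\varepsilon)$. This quantity plays the role of the confidence parameter $\beta_t$ of UCB methods.

## 3 A Power Law for Cheap Approximations

We obtain the lower bound by a reduction. Whenever some policy succeeds with $Q$ queries outside $\mathcal A$, Thompson sampling at $z_\bullet$ alone succeeds with roughly $Q^{1/\xi^2}$ queries. It needs no access to the approximations or to the policy that it competes with.

### 3.1 Origin of the Exponent

Among $N$ independent candidates, the best has value about $\sqrt{2\log N}$. Its standardised approximate value is about $\sqrt{2(1-\xi^2)\log N}$, and about $N^{\xi^2}$ candidates look at least as good.

For a general kernel, counting candidates is not enough, since one query can inform us about many of them. Instead, write the current covariance as $\langle u_x,u_{x'}\rangle$, let $x_\star$ be the maximiser, and consider
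$$M=\mathbb E[u_{x_\star}u_{x_\star}^\top].$$
For independent candidates, the eigenvalues of $M$ are their probabilities of being optimal. In general we use three facts about these eigenvalues.

First, Thompson sampling makes them small. Within $T$ steps it reaches a posterior with $\operatorname{tr}M^2$ of order $1/T$ on average. Second, revealing the approximations cannot concentrate them much. Afterwards, any set of far fewer than $T^{\xi^2}$ eigenvalues still has a negligible sum. Third, if the largest $Q$ eigenvalues have a negligible sum, then $Q$ adaptive queries can locate the optimum only if it was essentially located already.

### 3.2 Theoretical Results

We state the main result in asymptotic form. Theorem 5 in Appendix B is the non-asymptotic version.

**Theorem 1 (Power law).** *Fix $\xi\in(0,1]$ and $\eta\ge0$. Consider any sequence of priors of the form (2), sets $\mathcal A$ with $\xi(\mathcal A)=\xi$, and accuracies $\varepsilon\in(0,1]$. Let $N=N(7L\varepsilon/\xi^2)$, and suppose that $\log L\cdot\log(L/\varepsilon)=o(\log N)$. Then*
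$$Q(\varepsilon,\mathcal A)\ \ge\ N^{\xi^2-o(1)}.$$

The hypothesis says that the difficulty lies in searching the domain. For example, on $n$ points with $\varepsilon=1/\mathrm{polylog}(n)$, it asks only that $\log N\gg(\log\log n)^2$.

A bound on capital follows for every cost function, because $\Lambda(\varepsilon)\ge c\,Q(\varepsilon,\{z:\lambda(z)<c\})$ for each $c>0$. The next result shows that both bounds are attained. Since we measure exponents, we put costs on the same scale.

**Theorem 2 (Sharpness).** *Fix $d,\eta,\mathcal Z$ and $\phi_{\mathcal Z}$. Let $\phi_{\mathcal X}$ be an SE or Matérn kernel on $[0,1]^d$ with unit variance and bandwidth $h\to0$. Put $V=h^{-d}$ and $\varepsilon=(\log V)^{-k}$, for a fixed $k\ge2$.*

1. *$N(\varepsilon')=V^{1+o(1)}$, uniformly over $\varepsilon'\in[\varepsilon,1]$.*
2. *$1+Q(\varepsilon,\mathcal A)=V^{\xi(\mathcal A)^2+o(1)}$ for every fixed $\mathcal A\subset\mathcal Z$.*
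3. *Let $\lambda(z)=V^{-\beta(z)}$, where $\beta\ge0$ is fixed and bounded and $\beta(z_\bullet)=0$. Then*
$$1+\Lambda(\varepsilon)=V^{e_\star+o(1)},\qquad e_\star=\sup_{c\ge0}\Big(\xi\big(\{z:\beta(z)>c\}\big)^2-c\Big).$$

Some change of accuracy in Theorem 1 is unavoidable. Without noise, maximising a single approximation earns a fraction $\sqrt{1-\xi^2}$ of $\mathbb E\max f$ with no query at $z_\bullet$. In the setting of Theorem 2, earning a fixed fraction at a single fidelity takes polynomially many queries in $V$, by (9) below.

**Extensions:** Theorem 5 allows the multi-fidelity policy noiseless observations. Such a policy can simulate a noisy one and then return its best query at $z_\bullet$. The lower bound therefore also applies to the expectation of the best-query regret used by Kandasamy et al. (2017). The product form (2) can be relaxed as well. It suffices that the covariance of $f$ given the approximations dominates $\xi^2$ times its prior covariance, in the positive semidefinite order (Remark 12).

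## 4 Examples

### 4.1 The Curse of Dimensionality

Let $\mathcal X=[0,1]^d$ with $d\to\infty$, and take any kernels satisfying $\mathbb E(f(x)-f(x'))^2\le\mathrm{poly}(d)\|x-x'\|^2$. For $\varepsilon=d^{-2}$, Lemma 3(d) gives $L=O(d\log d)$. Hence, for any fixed gap $\xi>0$,
$$N(1)\ge e^{cd}\quad\Longrightarrow\quad Q(d^{-2},\mathcal A)\ge e^{(c\xi^2-o(1))d}.$$
Conversely, if $Q(d^{-2},\mathcal A)$ is polynomial in $d$, then Theorem 5 gives $N(1)\le d^{O(\log d)}$. Imperfect approximations cannot remove an exponential dependence on dimension.

### 4.2 Continuous and Finite Fidelity Spaces

In Theorem 2, take $\mathcal Z=[0,1]$, $z_\bullet=1$, $\phi_{\mathcal Z}(z,z')=\min(z,z')$ and $\beta(z)=1-z$. Then $\xi([0,1-c))^2=c$ for $c\le1$. So $e_\star=0$, and capital $V^{o(1)}$ suffices.

Now keep only $m$ fixed fidelities $z_1<\dots<z_m=1$, and put $z_0=0$. The same theorem gives $e_\star=\max_j(z_j-z_{j-1})\ge1/m$. Every fixed discretisation is therefore polynomially more expensive than the continuum.

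## 5 Conclusion

The squared information gap is the smallest power to which cheap approximations can reduce the number of expensive evaluations needed to locate an optimum. This limit holds for every prior of the form (2), and standard kernels reach it.

Our result concerns accurate optimisation of problems dominated by search. It does not address the rate of convergence for one fixed problem as $\varepsilon\to0$. We do not know whether the factor $L$ in the accuracy can be replaced by a constant, or whether the overhead in Theorem 5 can be made polynomial.

## References

- Adler, R. and Taylor, J. (2007). *Random Fields and Geometry*. Springer.
- Ben-Aroya, A., Regev, O. and de Wolf, R. (2008). A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs. arXiv:0705.3806.
- Bhatia, R. (1997). *Matrix Analysis*. Springer.
- Blanc, G., Lange, J. and Tan, L.-Y. (2021). Query strategies for priced information, revisited. arXiv:2010.11381.
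- Chatterjee, S. (2014). *Superconcentration and Related Topics*. Springer.
- Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Relat. Fields*.
- Cochran, W. (1951). Improvement by means of selection. *Second Berkeley Symposium*.
- de Montbrun, É. and Gerchinovitz, S. (2023). Certified multi-fidelity zeroth-order optimization. arXiv:2308.00978.
- Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*
- Fiegel, C., Gabillon, V. and Valko, M. (2020). Adaptive multi-fidelity optimization with fast learning rates. *AISTATS*; arXiv:2604.16239.
- Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.*
- Kandasamy, K., Dasarathy, G., Oliva, J., Schneider, J. and Póczos, B. (2016a). Multi-fidelity Gaussian process bandit optimisation. arXiv:1603.06288.
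- Kandasamy, K., Dasarathy, G., Schneider, J. and Póczos, B. (2016b). The multi-fidelity multi-armed bandit. arXiv:1610.09726.
- Kandasamy, K., Dasarathy, G., Schneider, J. and Póczos, B. (2017). Multi-fidelity Bayesian optimisation with continuous approximations. arXiv:1703.06240.
- Li, H., Junge, M. and LaRacuente, N. (2020). Graph Hörmander systems. arXiv:2006.14578.
- Lieb, E. (1973). Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Adv. Math.*
- Lu, M., Aguilar Escamilla, J., Wang, H. and Lin, Y. (2026). A fused Gaussian process bandit framework for multi-fidelity Bayesian optimization. arXiv:2611.32092.
- Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*.
- O'Donnell, R., Saks, M., Schramm, O. and Servedio, R. (2005). Every decision tree has an influential variable. *FOCS*.
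- Poiani, R., Degenne, R., Kaufmann, E., Metelli, A. and Restelli, M. (2024). Optimal multi-fidelity best-arm identification. arXiv:2406.03033.
- Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.
- Scarlett, J., Bogunovic, I. and Cevher, V. (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. arXiv:1706.00090.
- Song, J., Chen, Y. and Yue, Y. (2019). A general framework for multi-fidelity Bayesian optimization with Gaussian processes. arXiv:1811.00755.
- Thompson, W. (1933). On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*.
- Wüthrich, M., Schölkopf, B. and Krause, A. (2021). Regret bounds for Gaussian-process optimization in large domains. arXiv:2104.14113.

# Appendix

## A Some Ancillary Material

We collect the standard results that we use. Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail.

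**Lemma 3 (Gaussian estimates).**

(a) *Let $Y$ be the largest square among at most $n$ standard normal variables, with any dependence. Then $\mathbb P(Y>y)\le ne^{-y/2}$ for $y\ge0$. Hence $\mathbb E(Y-y)_+\le2ne^{-y/2}$ and $\mathbb EY\le2\log n+2$.*

(b) *If $\mathbb Ee^{tY}\le Ae^{t^2\sigma^2/2}$ for all $t>0$, then $\mathbb EY\le\sigma\sqrt{2\log A}$.*

(c) *For $b\ge0$, we have $\varphi/\bar\Phi\le b+1$ on $(-\infty,b]$, and $\int_b^\infty\bar\Phi\le\varphi(b)$.*

(d) *(See Adler and Taylor, 2007.) Let $Y$ be a centred continuous GP on a compact set, with variances at most $\sigma^2$. Let $n_Y(r)$ be its covering numbers in the metric $\|Y_x-Y_{x'}\|_{L^2}$. Then $\mathbb E\sup Y\le C\int_0^\infty\sqrt{\log n_Y(r)}\,dr$ (Dudley), and $\mathbb E\sup Y$ is monotone in that metric (Sudakov–Fernique). Moreover, $\mathbb P(|\sup Y-\mathbb E\sup Y|>y)\le2e^{-y^2/(2\sigma^2)}$.*

Below, a difference quotient at equal arguments means the derivative. Put $\ell(p,p')=(\log p-\log p')/(p-p')$.

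**Lemma 4 (Trace functions).** *Let $M$ be positive definite with eigenvalues $p_j$. Let $D$ be symmetric, with entries $D_{jk}$ in an orthonormal eigenbasis of $M$.*

(a) *(Daleckii–Krein; see Bhatia, 1997, Chapter V.) For smooth $\psi$ on $(0,\infty)$,*
$$\frac{d^2}{dr^2}\operatorname{tr}\psi(M+rD)\Big|_{r=0}=\sum_{j,k}D_{jk}^2\,\frac{\psi'(p_j)-\psi'(p_k)}{p_j-p_k}.$$

(b) *(Lieb, 1973, Theorem 3.) The function $J(M,D)=\sum_{j,k}D_{jk}^2\,\ell(p_j,p_k)$ is jointly convex in $(M,D)$.*

## B Analysis

The non-asymptotic form of Theorem 1 is as follows.

**Theorem 5.** *For $\xi,\alpha\in(0,1]$ there is a constant $C=C(\xi,\alpha)$ with the following property. Take any prior (2), any $\mathcal A$ with $\xi(\mathcal A)=\xi$, any $\varepsilon\in(0,1]$ and any integer $Q\ge1$. Suppose that some policy, with noisy or noiseless observations, makes at most $Q$ queries outside $\mathcal A$ and has regret at most $\varepsilon$. Then Thompson sampling at $z_\bullet$, on a smallest $\varepsilon$-net and with noise variance $\eta^2$, has regret at most $7L\varepsilon/\xi^2$ after any number*
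$$T\ \ge\ (1+\eta^2)\;Q^{\,1/\xi^{2+2\alpha}}\;(L/\varepsilon)^{C\log L} \tag{3}$$
*of queries.*

To deduce Theorem 1, apply this with $Q=\max\{1,Q(\varepsilon,\mathcal A)\}$. It gives $\log N\le\xi^{-2-2\alpha}\log Q+o(\log N)$. Now let $\alpha\to0$.

Section B.1 fixes notation, Section B.2 proves the three facts described in Section 3.1, and Section B.3 combines them.

### B.1 Set Up & Notation

Let $G$ be a smallest $\varepsilon$-net, let $n=|G|$, and let $x_\star$ be the maximiser of $f$ on $G$. Note that $L>5$ and $L\ge2\log n+2$. For a positive semidefinite matrix $M$, let $\Gamma_Q(M)$ be the sum of its $Q$ largest eigenvalues, or its trace if there are fewer than $Q$. The letters $w,w',\theta$ denote finite-dimensional standard Gaussian vectors.

Let $v$ be a measurable map from a Euclidean space to the unit ball of a Euclidean space. Let $p_j$ be the positive eigenvalues of $\mathbb E[v(w)v(w)^\top]$, so that $\sum_jp_j\le1$. Let $v_j$ be the coordinates of $v$ along corresponding orthonormal eigenvectors, and put
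$$\omega_{jk}=\big\|\mathbb E[v_j(w)v_k(w)\,w]\big\|^2.$$
We call $(p_j,\omega_{jk})$ the *spectral data* of $v$.

Let $B$ be a standard Brownian motion. For $0\le s<1$, define
$$M(s,y)=\mathbb E\big[(vv^\top)(y+\sqrt{1-s}\,w)\big],\qquad M_s=M(s,B_s)=\mathbb E\big[(vv^\top)(B_1)\mid B_s\big].$$
The Gaussian measures involved are equivalent, so the null space of $M(s,y)$ does not depend on $(s,y)$. We discard it and regard $M$ as positive definite.

The function $M$ is smooth and solves the backward heat equation, and
$$\partial_iM(s,y)=(1-s)^{-1/2}\,\mathbb E\big[w_i\,(vv^\top)(y+\sqrt{1-s}\,w)\big].$$
Thus $M_s$ and $\partial_iM(s,B_s)$ are martingales on $[0,1)$, and $dM_s=\sum_i\partial_iM(s,B_s)\,dB_s^i$. By Itô's formula and Lemma 4(a), the drift of $\operatorname{tr}\psi(M_s)$ is
$$\frac1{2(1-s)}\sum_{j,k}\omega_{jk}\,\frac{\psi'(p_j)-\psi'(p_k)}{p_j-p_k}, \tag{4}$$
where the spectral data are those of the map $w\mapsto v(B_s+\sqrt{1-s}\,w)$.

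### B.2 Some Technical Lemmas

The first lemma uses the probability matching property of Thompson sampling, as in Russo and Van Roy (2016). Let $\mathcal D_t$ be its first $t$ queries and observations, and let $\pi_t$ be the law of $x_\star$ given $\mathcal D_t$.

**Lemma 6.** *Let $H_t=\sum_{x,x'\in G}\pi_t(x)\pi_t(x')\kappa_t(x,x')^2$. Then $\sum_{t=0}^{T-1}\mathbb EH_t\le1+\eta^2$.*

**Proof:** By (1), and since all variances are at most one,
$$\kappa_t(x_\star,x_\star)-\kappa_{t+1}(x_\star,x_\star)\ge\frac{\kappa_t(x_\star,x_{t+1})^2}{1+\eta^2}.$$
Given $\mathcal D_t$, the points $x_\star$ and $x_{t+1}$ are independent with law $\pi_t$. Take expectations and sum over $t$. ∎

Next we show that slightly inflating the uncertainty changes the regret by only a constant factor. The half-line argument comes from work on anti-concentration of Gaussian maxima (Nazarov, 2003; Chernozhukov et al., 2015).

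**Lemma 7.** *Let $(Y_x)_{x\in G}$ be centred Gaussian with variances at most one, and let $m\in\mathbb R^G$. Put $R(r)=\mathbb E\max_x(m_x+rY_x)-\max_xm_x$. Then*
$$R(1+1/L)\le3R(1)+\varepsilon.$$

**Proof:** Let $r=1+1/L$ and $b=\sqrt{L/2}>1$, and let $x_0$ maximise $m$. Write $Y_x-Y_{x_0}=\sigma_x\langle\nu_x,\theta\rangle$ with $\|\nu_x\|=1$ and $0\le\sigma_x\le2$. For $\sigma_x>0$ and $y>0$, put $c_x=(m_{x_0}-m_x+y)/\sigma_x$. Points with $\sigma_x=0$ play no role, and
$$R(r)=\int_0^\infty\mathbb P\big(\exists x:\ r\langle\nu_x,\theta\rangle>c_x\big)\,dy.$$
The same formula holds for $R(1)$.

By a union bound and Lemma 3(c), the pairs $(x,y)$ with $c_x>b$ contribute at most
$$2nr\,\varphi(b/r)\le2ne^{-b^2/2}\le\varepsilon.$$
Here we used $r\le1.2$ and $b^2/r^2\ge b^2-1$.

Now fix $y$ and let $U=\max_{x:\,c_x\le b}(\langle\nu_x,\theta\rangle-c_x)$. If $r\langle\nu_x,\theta\rangle>c_x$ for one of these $x$, then $U>-b/L$. It therefore suffices to prove that $\mathbb P(U>-b/L)\le e\,\mathbb P(U>0)$.

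Let $S_x$ be the set of $\theta$ for which $x$ is the first index attaining $U$. Moving $\theta$ in the direction $\nu_x$ increases the term indexed by $x$ at least as fast as any other term. So each line parallel to $\nu_x$ meets $S_x$ in a half-line $\{\langle\nu_x,\theta\rangle>a\}$, up to its endpoint, where $a\in[-\infty,\infty]$.

Conditionally on this line, the events $S_x\cap\{U>-b/L\}$ and $S_x\cap\{U>0\}$ have probabilities
$$\bar\Phi(\max\{a,c_x-b/L\})\qquad\text{and}\qquad\bar\Phi(\max\{a,c_x\}).$$
By Lemma 3(c), the first is at most $e^{b(b+1)/L}\le e$ times the second. Integrate over lines and sum over $x$. ∎

The following lemma removes adaptivity from the problem.

**Lemma 8.** *Let $g$ have any Gaussian law under which $f(x)=m_x+\langle u_x,w\rangle$ on $G$, where $\|u_x\|\le1$ and $w$ is jointly Gaussian with $g$. Let $M=\mathbb E[u_{x_\star}u_{x_\star}^\top]$. Suppose a policy makes at most $Q$ queries and returns $\hat x\in G$, and let $R=\mathbb E[f(x_\star)-f(\hat x)]$. Then*
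$$\mathbb E\langle u_{x_\star},w\rangle\ \le\ L(2R+\varepsilon)+(L+1)\sqrt{L\,\Gamma_Q(M)}.$$

**Proof:** Denote the left side by $W$. Given the policy's transcript, $w\sim\mathcal N(\hat w,\Sigma)$, where $0\preceq\Sigma\preceq I$ and $I-\Sigma$ has rank at most $Q$. Also $\mathbb E\hat w=0$. Let $w'$ be an independent copy of $w$, independent of the transcript too, and define
$$\Psi(r)=\mathbb E\max_{x\in G}\big(m_x+\langle u_x,\hat w+r\Sigma^{1/2}w'\rangle\big).$$
Then $\Psi(1)=\mathbb Ef(x_\star)$ and $\Psi(0)\ge\mathbb Ef(\hat x)$. Applying Lemma 7 conditionally on the transcript gives
$$\Psi(1+1/L)-\Psi(1)\le2\big(\Psi(1)-\Psi(0)\big)+\varepsilon\le2R+\varepsilon. \tag{5}$$

For a lower bound, evaluate the maximum at the point $x'$ that maximises $m_x+\langle u_x,w'\rangle$. This point is independent of the transcript. Hence $\mathbb E\langle u_{x'},\hat w\rangle=0$ and $\mathbb Em_{x'}=\Psi(1)-W$. Put $A=I-\Sigma^{1/2}$ and $\tau=\mathbb E\langle Au_{x'},w'\rangle$. We obtain
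$$\Psi(1+1/L)\ge\Psi(1)-W+(1+1/L)(W-\tau).$$
Together with (5), this gives $W\le L(2R+\varepsilon)+(L+1)\tau$.

It remains to bound $\tau$. Let $Y$ be the maximum of $\langle Au_x,w'\rangle^2/\|Au_x\|^2$ over those $x$ with $Au_x\ne0$, and let $Y=0$ if there are none. By Lemma 3(a), $\mathbb EY\le L$. Since $0\preceq A\preceq I$ and $A$ has rank at most $Q$,
$$\mathbb E\|Au_{x'}\|^2=\mathbb E\operatorname{tr}(A^2M)\le\Gamma_Q(M).$$
The Cauchy–Schwarz inequality now gives $\tau\le\sqrt{L\,\Gamma_Q(M)}$. ∎

We turn to hypercontractivity. The next inequality is responsible for the sharp exponent. We include its short proof.

**Lemma 9.** *Let $(p_j,\omega_{jk})$ be the spectral data of $v$. For every set $I$ of indices,*
$$\sum_{j,k\in I}\omega_{jk}\,\ell(p_j,p_k)\le2\sum_{j\in I}p_j\log(1/p_j).$$

**Proof:** Replace $v$ by $(v_j)_{j\in I}$. The left side is then $\sum_iJ(M_0,\partial_iM(0,0))$.

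The process $\operatorname{tr}(M_s\log M_s)$ is bounded and nonpositive. Its drift is $\frac12\sum_iJ(M_s,\partial_iM(s,B_s))\ge0$. By localisation and monotone convergence, its expected increment equals the integral of its expected drift.

Both arguments of $J$ are martingales. By Lemma 4(b) and Jensen's inequality, the expected drift is therefore at least its value at time zero. Hence
$$-\operatorname{tr}(M_0\log M_0)\ge\frac s2\sum_iJ(M_0,\partial_iM(0,0)).$$
Let $s\uparrow1$. ∎

When $v$ has finite range, eigenvalues of very different sizes interact only weakly.

**Lemma 10.** *Suppose that $v$ takes at most $n$ values. For every $j$ and every $p\in(0,1]$,*
$$\sum_{k:\,p_k\le p}\omega_{jk}\le2p_j\,p\log(en/p).$$

**Proof:** Let $v_-=(v_k)_{k:\,p_k\le p}$ and $A=\mathbb E[v_jv_-w^\top]$. The left side equals $\|A\|_F^2$. Put $q=A^\top v_-$. This random vector takes at most $n$ values, and it satisfies $\|q\|\le\|A\|_F$ and $\mathbb E\|q\|^2\le p\|A\|_F^2$.

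Let $Y$ be the maximum of $\langle q_0,w\rangle^2/\|q_0\|^2$ over the nonzero values $q_0$ of $q$. For $y=2\log(n/p)$, we have
$$\langle q,w\rangle^2\le y\|q\|^2+\|A\|_F^2\,(Y-y)_+.$$
By Lemma 3(a), $\mathbb E\langle q,w\rangle^2\le2p\log(en/p)\|A\|_F^2$. Finally,
$$\|A\|_F^4=\big(\mathbb E[v_j\langle q,w\rangle]\big)^2\le p_j\,\mathbb E\langle q,w\rangle^2,$$
which proves the claim. ∎

**Proposition 11 (Hypercontractivity for finite range).** *Let $\xi,\alpha\in(0,1]$, and let $\Theta\ge e$ satisfy*
$$\Theta\ge4\log(en\Theta),\qquad\Theta\ge\frac{32\log\Theta}{\alpha^2\xi^4}. \tag{6}$$
*Put $a_1=\alpha/(8\log\Theta)$ and $a_0=\xi^{2+2\alpha}a_1$. If $v$ takes at most $n$ values, then*
$$\mathbb E\operatorname{tr}M_{1-\xi^2}^{\,1+a_1}\le\xi^{-2}\operatorname{tr}M_0^{\,1+a_0}.$$

Some restriction on the range is needed. For $v(w)=w/\|w\|$ in dimension $D$, with fixed exponents and $\xi<1$, the right side tends to zero as $D\to\infty$. However, $M_{1-\xi^2}$ has an eigenvalue tending to $1-\xi^2$.

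**Proof:** For $0\le s\le1-\xi^2$, let $a=a(s)=a_0(1-s)^{-1-\alpha}$. This increases from $a_0$ to $a_1\le1/8$. Let $(p_j,\omega_{jk})$ be the spectral data in (4), and put
$$F_s=\sum_jp_j^{1+a},\qquad E_s=\sum_jp_j^{1+a}\log(1/p_j)\ge0.$$
By (4), and since $a'=(1+\alpha)a/(1-s)$, the drift of $F_s$ is
$$\frac1{1-s}\Big[-(1+\alpha)aE_s+\frac{1+a}2\sum_{j,k}\omega_{jk}\frac{p_j^a-p_k^a}{p_j-p_k}\Big]. \tag{7}$$
Call a pair $(j,k)$ *near* if $1/\Theta<p_j/p_k<\Theta$, and *far* otherwise.

*Near pairs.* The mean value theorem in the variable $\log p$ gives
$$\frac{p_j^a-p_k^a}{p_j-p_k}\le a\Theta^a\min(p_j,p_k)^a\,\ell(p_j,p_k).$$
Apply Lemma 9 to $I=\{j:p_j^a>y\}$ and integrate over $y>0$. This yields
$$\sum_{j,k}\omega_{jk}\min(p_j,p_k)^a\,\ell(p_j,p_k)\le2E_s.$$
So near pairs contribute at most $2a\Theta^aE_s$ to the sum in (7).

*Far pairs.* If $p_k<p_j$, the difference quotient is at most $p_j^{a-1}$, because $y^a\ge y$ on $[0,1]$. Use symmetry, then Lemma 10 with $p=p_j/\Theta$, and then (6). Far pairs contribute at most
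$$\frac4\Theta\sum_jp_j^{1+a}\log\frac{en\Theta}{p_j}\le\frac4\Theta E_s+F_s.$$

By the choice of $a_1$, we have $a\le\alpha/8$ and $\Theta^a\le e^{\alpha/8}\le1+\alpha/7$. By (6) and $a\ge\xi^4a_1$, we have $2/(a\Theta)\le\alpha/2$. Hence
$$(1+a)\Big(\Theta^a+\frac2{a\Theta}\Big)\le\Big(1+\frac\alpha8\Big)\Big(1+\frac{9\alpha}{14}\Big)\le1+\alpha.$$
The total coefficient of $E_s$ in (7) is therefore nonpositive, and the drift of $F_s$ is at most $F_s/(1-s)$. It follows that the bounded process $(1-s)F_s$ is a supermartingale. Compare its expectations at $s=0$ and $s=1-\xi^2$. ∎

### B.3 Proof of Theorem 5

Put $\delta=(1+\eta^2)/T$. By Lemma 6, there is a deterministic $t<T$ with $\mathbb EH_t\le\delta$. Define
$$W=\mathbb E[f(x_\star)-\mu_t(x_\star)].$$
The quantity $\mathbb E\max_G\mu_t$ is nondecreasing in $t$, and $G$ is an $\varepsilon$-net. So the regret of Thompson sampling after $T$ queries is at most $W+\varepsilon$. We bound $W$ in three steps.

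**Step 1: revealing the approximations.** Let $\bar f$ be the conditional mean of $f$ given $g$ on $\mathcal A\times\mathcal X$, and let $\tilde f=f-\bar f$. Take linear combinations $\sum_ic_i\chi(z_i)$, with $z_i\in\mathcal A$, that converge in $L^2$ to the conditional mean of $\chi(z_\bullet)$. By (2), the combinations $\sum_ic_ig(z_i,x)$ also converge. The remainder they leave is uncorrelated with all of $g|_{\mathcal A\times\mathcal X}$, so their limit is $\bar f(x)$. Thus $\tilde f$ has covariance $\xi^2\phi_{\mathcal X}$ and is independent of $g|_{\mathcal A\times\mathcal X}$.

Split each noise variable seen by Thompson sampling into two independent Gaussian parts, with variances $(1-\xi^2)\eta^2$ and $\xi^2\eta^2$. Let $\mathcal C$ be the σ-field generated by $g|_{\mathcal A\times\mathcal X}$ and the first parts. Let $\mathcal F$ be generated by $\mathcal C$ and $\mathcal D_t$.

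Given $\mathcal C$, the data $\mathcal D_t$ amount to observations of $\tilde f$ with noise variance $\xi^2\eta^2$. So, given $\mathcal F$, the process $g$ is Gaussian, and by (1) the covariance of $f$ is $\xi^2\kappa_t$.

Let $m=\mathbb E[f|_G\mid\mathcal F]$. Given $\mathcal D_t$, the vector $f|_G-m$ is $\mathcal N(0,\xi^2\kappa_t)$ and independent of $m$, while $f|_G$ is $\mathcal N(\mu_t,\kappa_t)$. Dividing characteristic functions shows that $m$ is $\mathcal N(\mu_t,(1-\xi^2)\kappa_t)$.

Factor $\kappa_t(x,x')=\langle u_x,u_{x'}\rangle$ on $G$, with the $u_x$ spanning their ambient space. Then $\|u_x\|\le1$, and
$$f(x)=\mu_t(x)+\langle u_x,\theta\rangle,\qquad\theta=\zeta+\xi w.$$
Here $\zeta$ is $\mathcal F$-measurable and is $\mathcal N(0,(1-\xi^2)I)$ given $\mathcal D_t$, while $w$ is standard Gaussian given $\mathcal F$.

Given $\mathcal D_t$, the pair $(\zeta,\theta)$ therefore has the law of $(B_{1-\xi^2},B_1)$. The map $v(\theta)=u_{x_\star}$ takes at most $n$ values. In the notation of Section B.1,
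$$M_0=\mathbb E[vv^\top\mid\mathcal D_t],\qquad M_{1-\xi^2}=\mathbb E[vv^\top\mid\mathcal F],\qquad\operatorname{tr}M_0^2=H_t.$$

**Step 2: the largest eigenvalues remain small.** Since $4\log(en)\le L$, conditions (6) hold for $\Theta=C_0L$ with a suitable $C_0=C_0(\xi,\alpha)$. Let $a_0,a_1$ be as in Proposition 11. Hölder's inequality gives
$$\Gamma_Q(M)^{1+a_1}\le Q^{a_1}\operatorname{tr}M^{1+a_1},\qquad\operatorname{tr}M_0^{1+a_0}\le(\operatorname{tr}M_0)^{1-a_0}(\operatorname{tr}M_0^2)^{a_0}\le H_t^{a_0}.$$
Apply Proposition 11 conditionally on $\mathcal D_t$, and then use Jensen's inequality twice. We obtain
$$\big(\mathbb E\,\Gamma_Q(M_{1-\xi^2})\big)^{1+a_1}\le\xi^{-2}Q^{a_1}\delta^{a_0}.$$

Now $a_1/a_0=\xi^{-2-2\alpha}$, and $1/a_0$ is at most $\log L$ times a constant depending on $\xi$ and $\alpha$. So for $C(\xi,\alpha)$ large enough, (3) implies
$$1/\delta\ge Q^{a_1/a_0}\big(L/(\xi\varepsilon^2)\big)^{2/a_0}.$$
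It follows that $\xi^{-2}Q^{a_1}\delta^{a_0}\le(\varepsilon^2/L)^2$. Since $a_1\le1$ and $\varepsilon^2/L\le1$,
$$\mathbb E\,\Gamma_Q(M_{1-\xi^2})\le\varepsilon^2/L. \tag{8}$$

**Step 3: comparison with the multi-fidelity policy.** Run the given policy on the same $g$, with its own independent noise and randomisation, and round its output to $G$. Let
$$R=\mathbb E\big[f(x_\star)-f([\hat x])\mid\mathcal F\big].$$
Then $\mathbb ER\le2\varepsilon$.

Given $\mathcal F$, a query in $\mathcal A$ returns a known number plus independent noise, so it amounts to internal randomisation. At most $Q$ queries remain. Apply Lemma 8 under the conditional law given $\mathcal F$, with the vectors $\xi u_x$. Taking expectations and using (8),
$$\xi\,\mathbb E\langle u_{x_\star},w\rangle\le5L\varepsilon+(L+1)\sqrt{L\,\mathbb E\,\Gamma_Q(M_{1-\xi^2})}\le(6L+1)\varepsilon.$$

Given $\mathcal D_t$, the point $x_\star$ is a function of $\theta$, and $\mathbb E[w\mid\theta,\mathcal D_t]=\xi\theta$. The left side therefore equals $\xi^2\,\mathbb E\langle u_{x_\star},\theta\rangle=\xi^2W$. We conclude that
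$$W+\varepsilon\le(6L+2)\varepsilon/\xi^2\le7L\varepsilon/\xi^2.\qquad∎$$

**Remark 12 (Beyond product kernels).** The form (2) was used only in the first paragraph of Step 1. Suppose instead that $g$ is any continuous GP with $\operatorname{Var}f(x)\le1$ and
$$\operatorname{Cov}\big(f|_G\mid g|_{\mathcal A\times\mathcal X}\big)\succeq\xi^2\operatorname{Cov}(f|_G).$$
Using additional Gaussian randomness, split $(f-\bar f)|_G$ into two independent Gaussian vectors, one of which has covariance $\xi^2\operatorname{Cov}(f|_G)$. Call that one $\tilde f$ and add the other to $\mathcal C$. The rest of the proof is unchanged.

## C Proof of Theorem 2

### C.1 The Grid

Both kernels have the form $\phi(\|x-x'\|/h)$, where $1-\phi(r)\le Cr^\varsigma$ and $0\le\phi(r)\le Ce^{-r/C}$ for some $C,\varsigma>0$. Divide the cube into equal cubic cells with side of order $h(\log V)^{-k'}$. In this appendix, $G$ is the set of their centres, $n=|G|=V^{1+o(1)}$, and $K$ is the kernel matrix on $G$. For a large enough constant $k'$, the following hold.

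- $G$ is an $\varepsilon/4$-net. Indeed, Dudley's bound in each cell, followed by concentration and a union bound over cells, gives $\mathbb E\sup_x|f(x)-f([x])|=O((\log V)^{(1-k'\varsigma)/2})$.
- $\|K\|=V^{o(1)}$, since the row sums of $K$ are $O((\log V)^{k'd})$.
- $\mathbb E\max_Gf\ge(1-o(1))\sqrt{2\log V}$. To see this, take a subgrid with spacing of order $h\log V$. It has $V^{1-o(1)}$ points with pairwise correlations $o(1)$, and Sudakov–Fernique compares them with independent variables.

### C.2 Lower Bounds

Consider a policy making $T$ queries at $z_\bullet$, anywhere in $\mathcal X$. For $x\in G$, let $\Delta_t(x)=1-\kappa_t(x,x)$. This is known before the $t$-th observation is made. Given the past and the $t$-th query, the increment $\mu_t(x)-\mu_{t-1}(x)$ is centred Gaussian with variance $\Delta_t(x)-\Delta_{t-1}(x)$.

On $G$, the matrix $K-\kappa_T$ lies between $0$ and $K$ and has rank at most $T$. Hence $\sum_x\Delta_T(x)\le T\|K\|$.

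Fix $\gamma>0$, and call $x$ *active* from the first step at which $\Delta_t(x)>\gamma$. At most $T\|K\|/\gamma$ points ever become active. Write $\mu_T=\mu'+\mu''$, where $\mu''(x)$ collects the increments made while $x$ is active. Activation is decided before the corresponding observation. So, for all $r>0$,
$$\mathbb Ee^{r\mu'(x)}\le e^{r^2\gamma/2},\qquad\mathbb E\big[e^{r\mu''(x)}\mathbf 1\{x\text{ becomes active}\}\big]\le e^{r^2/2}\,\mathbb P(x\text{ becomes active}).$$
Points that never become active have $\mu''(x)=0$. Summing over $x$ and using Lemma 3(b),
$$\mathbb E\max_G\mu_T\le\sqrt{2\gamma\log n}+\sqrt{2\log(1+T\|K\|/\gamma)}. \tag{9}$$

The expected value of the returned point is at most $\mathbb E\max_G\mu_T+\varepsilon/4$. If $T\le V^{1-c}$ for a fixed $c\in(0,1)$, choose $\gamma$ with $\sqrt\gamma+\sqrt{1-c}<1$. The regret then tends to infinity. Thus $N(1)\ge V^{1-o(1)}$, which is the lower bound in part 1.

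Here $L=O(\log V)$, so $L\varepsilon\to0$ and $\log L\cdot\log(L/\varepsilon)=O((\log\log V)^2)$. Theorem 1 now gives the lower bound in part 2 when $\xi(\mathcal A)>0$. When $\xi(\mathcal A)=0$, the bound is trivial.

For part 3, let $\mathcal A_c=\{z:\beta(z)>c\}$. Every query outside $\mathcal A_c$ costs at least $V^{-c}$. Hence, for each $c\ge0$,
$$1+\Lambda(\varepsilon)\ge V^{-c}\big(1+Q(\varepsilon,\mathcal A_c)\big)\ge V^{\xi(\mathcal A_c)^2-c-o(1)}.$$

### C.3 Upper Bounds

Fix $\gamma\in(0,1/4)$ and finite lists of fidelities $F_1,\dots,F_m$. The lists may contain repetitions and do not depend on $h$. Let $s_j(x)$ be the conditional mean of $f(x)$ given one noisy observation at each point of $F_j\times\{x\}$. We draw the noise in advance, so that $s_j$ is defined on all of $G$.

Let $\rho_j^2=\operatorname{Var}s_j(x)$, which depends on neither $x$ nor $h$. By (2), $\operatorname{Cov}(s_j(x),f(x'))=\rho_j^2\phi_{\mathcal X}(x,x')$. So the process $s_j-\rho_j^2f$ is independent of $f$, and its variance is $\rho_j^2-\rho_j^4$.

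**The policy.** Start with all of $G$. At stage $j$, query each surviving point at the fidelities in $F_j$, and keep those with
$$s_j(x)\ge(1-2\gamma)\rho_j^2\sqrt{2\log V}.$$
If more than $V^{1-\rho_j^2+5\gamma}$ points remain, discard the excess. After stage $m$, query each survivor $1+\lceil128\eta^2\varepsilon^{-2}\log(2n)\rceil=V^{o(1)}$ times at $z_\bullet$. Return the survivor with the best average, or any point of $G$ if none survives.

**Its regret.** The expected number of points of $G$ passing test $j$ is at most
$$nV^{-(1-2\gamma)^2\rho_j^2}\le V^{1-\rho_j^2+4\gamma+o(1)}.$$
By Markov's inequality, an excess occurs with probability at most $V^{-\gamma+o(1)}$.

By concentration, the maximiser $x_\star$ on $G$ satisfies $f(x_\star)\ge(1-\gamma)\sqrt{2\log V}$, except with probability $V^{-\gamma^2+o(1)}$. When this holds, $x_\star$ fails test $j$ only if
$$s_j(x_\star)-\rho_j^2f(x_\star)<-\gamma\rho_j^2\sqrt{2\log V}.$$
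This is impossible if $\rho_j=0$. Otherwise, by independence, it has probability at most $V^{-\gamma^2\rho_j^2}$.

So $x_\star$ survives except with probability $V^{-c'}$, for some fixed $c'>0$ and all large $V$. By Cauchy–Schwarz and Lemma 3(a), the exceptional event adds $o(\varepsilon)$ to the regret. The noise in the final averages adds at most $\varepsilon/4$ by Lemma 3(b), and the grid adds at most $\varepsilon/4$. The regret is therefore at most $\varepsilon$ for small $h$.

**Its cost.** Taking $m=0$ proves the upper bound in part 1.

For any $\mathcal A$, there is a finite list in $\mathcal A$ with $1-\rho^2\le\xi(\mathcal A)^2+\gamma$. To obtain it, approximate the conditional mean of $\chi(z_\bullet)$ by a finite linear combination, and then repeat each fidelity enough times to reduce the noise. With $m=1$ and this list, the policy makes at most $V^{\xi(\mathcal A)^2+6\gamma+o(1)}$ queries outside $\mathcal A$.

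For part 3, choose $m\ge1$ with $m\gamma\ge\sup\beta$, and put $c_j=(m-j)\gamma$. Choose $F_j$ in $\mathcal A_{c_j}$ with $1-\rho_j^2\le\xi(\mathcal A_{c_j})^2+\gamma$. At most $V^{\xi(\mathcal A_{c_{j-1}})^2+6\gamma+o(1)}$ points enter stage $j$. This includes $j=1$, because $\mathcal A_{c_0}$ is empty and so has gap one. Each such point costs at most $|F_j|V^{\gamma-c_{j-1}}$. Each stage therefore costs at most $V^{e_\star+7\gamma+o(1)}$. Since $c_m=0$, the same bound holds for the final queries at $z_\bullet$.

Letting $\gamma\to0$ proves the upper bounds in parts 2 and 3. ∎
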